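# A Randomized Polynomial-Time Approximation Scheme for the Minimum Witness of Infeasibility in Planar Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network flow problem is infeasible exactly when it has a *witness*: a set of nodes whose net supply exceeds the capacity of the arcs leaving it. Small witnesses are the most useful for diagnosis. Aggarwal, Hao and Orlin proved that finding a smallest one is NP-hard, and gave an algorithm for finding an inclusion-minimal one, which may be much larger. We show that in planar networks, for every fixed $\varepsilon>0$, a witness with at most $1+\varepsilon$ times the minimum number of nodes can be found in randomized polynomial time. Arcs may be directed, and supplies and capacities are integers written in binary. The capacities are not relaxed: the output is always a witness of the given network. As a consequence, the minimum-size bounded-capacity cut problem has a randomized approximation scheme on planar graphs that respects the capacity budget exactly.

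**Keywords:** network flows, infeasibility, planar graphs, approximation scheme

## 1 Introduction

When a model is infeasible, its user wants to see a small part of it that already explains the failure (Greenberg [11]). For network flows such explanations have a simple form. Let $G=(N,A)$ be a network with $n$ nodes, supplies $b(i)$ and capacities $u_{ij}\ge0$, and put
$$f(S)=u(S,N-S)-b(S).$$
A *witness* is a set $S$ with $f(S)<0$. If the supplies sum to zero, a feasible flow exists exactly when there is no witness (Gale [8]).

Aggarwal, Hao and Orlin [1] proved that finding a witness of minimum cardinality is NP-hard. They then showed how to find an inclusion-minimal witness within the time bound of one preflow push computation. Joormann, Orlin and Pfetsch [13] obtained corresponding results for irreducible infeasible subsystems. Minimality gives no guarantee on size, since a minimal witness can contain almost all nodes even when some single node is a witness.

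The difficulty in approximating the size is that the condition $f(S)<0$ has no slack. An arbitrarily small relative error in the capacity can destroy it, and the published approximation algorithms for size-constrained cuts make such errors.

- Hayrapetyan, Kempe, Pál and Svitkina [12] exceed the capacity by a factor $1/\lambda$ and the size by a factor $1/(1-\lambda)$, for any $0<\lambda<1$. They avoid the first loss on graphs of bounded treewidth.
- For planar graphs, Garg, Saran and Vazirani [10] and Duan [4] lose a factor 2 in capacity.
- The closest result is the scheme of Fox, Klein and Mozes [7] for planar bisection. It loses a factor $1+\varepsilon$ in capacity and an additive $\varepsilon n$ in size.

Park and Phillips [17] compute planar minimum quotient cuts exactly, but there the optimum is a single dual cycle. The boundary of a minimum witness can consist of many cycles. We know of no published polynomial-time constant-factor approximation for the minimum witness in planar networks.

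**Theorem 1** *There is a randomized algorithm with the following input: a number $0<\varepsilon<1$, and a planar network with integer data, written in $L$ bits, that has a witness. The supplies need not sum to zero. The algorithm runs in time $L^{O(1/\varepsilon^6)}$ and always returns a witness. With probability at least $1-2^{-L}$, this witness has at most $1+\varepsilon$ times the minimum number of nodes.*

Several of our tools are borrowed. Separators made of tree paths go back to Lipton and Tarjan [14], and we use them in the form given by Eppstein [5]. Lemma 2 uses the planar Voronoi diagrams of Marx and Pilipczuk [16]. Optimizing over polygons by gluing triangles is standard in computational geometry [6, 2]. The chains in Section 4 are related to parametric cuts [9] and to the greedy choice of low-ratio cycles in [7]. The doubling of weights in Section 5 follows Littlestone [15] and Clarkson [3].

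Section 2 collects the planar tools, and Section 3 gives an overview and the basic definitions. Section 4 treats sets with few holes. Section 5 states the algorithm, Section 6 proves its correctness and time bound, and Section 7 concludes.

## 2 Holes, Chords and Shields

**Assumption 1** *The underlying undirected graph is a plane triangulation with at least four nodes.*

This is no restriction, since we can add arcs of capacity zero. Adjacency and connectivity always refer to this graph.

Let $\Gamma(D)$ be the set of nodes outside $D$ that are adjacent to $D$. The *holes* of a set $S$ are the components of $N-S$. We use two elementary facts.

**(H1)** If $S$ has $\kappa\ge1$ components, then at most $\kappa-1$ holes of $S$ have a disconnected complement. To see this, contract the components and the holes, and take a spanning tree of the resulting bipartite graph. At most $\kappa-1$ holes are not leaves.

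**(H2)** If $D$ and $N-D$ are connected, then so is $\Gamma(D)$. Indeed, the edges leaving $D$ form a dual cycle, and consecutive ones lie on a common triangle.

Fix a spanning tree $\mathcal T$. A *chord* is the node set of a path in $\mathcal T$. There are at most $n^2$ chords.

**Lemma 1** *(a) If $H$ is nonempty and connected, then $G-H$ has a rooted tree decomposition in which each tree node has at most two children and each bag is a union of at most three chords.*

*(b) Let $H_1,\dots,H_h$ be disjoint connected sets, let $Y$ be disjoint from them, and let $s\geq 1$. There is a union $Z$ of at most $h+1+3|Y|/s$ chords, disjoint from every $H_i$, such that each component of $Y-Z$ has at most $s$ nodes.*

**Proof:** (a) Root $\mathcal T$ in $H$ and contract $H$. The parent edges of the other nodes form a spanning tree whose root paths, without the root, are chords. Triangulate the contracted graph. Its faces, joined across non-tree edges, form a tree of maximum degree three. Assigning to each face the root paths of its corners gives a tree decomposition [5]. Root it at a leaf and delete the contracted node.

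(b) Join the sets $H_i$ into one connected set $H$ by at most $h-1$ chords that avoid them. If $h=0$, let $H$ be a one-node chord. Process the decomposition from (a) bottom-up. Whenever the bags of a subtree contain more than $s$ nodes of $Y$ not yet discarded, select its top bag and discard those nodes. At most $|Y|/s$ bags are selected. Let $Z$ consist of these bags and the chords used to form $H$. □

Let $\mathcal H$ be a family of disjoint connected sets. A *shield* for $E\in\mathcal H$ consists of a union $Z_E$ of at most 36 chords, disjoint from all members of $\mathcal H$, and at most 12 other members, called *guards*. Every path from $E$ to another member must meet $Z_E$ or a guard.

**Lemma 2** *If $h=|\mathcal H|\ge3$, then at least half of the members of $\mathcal H$ have a shield.*

**Proof:** Root $\mathcal T$ in some member, contract each member, and triangulate. The parent edges of the remaining nodes form $h$ trees rooted at the members. Their root paths, without the roots, are chords that avoid all members.

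The duals of the non-forest edges form a connected plane graph with $h$ faces, each containing one tree. Repeatedly delete vertices of degree one, and then suppress those of degree two. This leaves a cubic plane multigraph $\Lambda$ with $3h-6$ edges.

Each vertex of $\Lambda$ is a triangle. From its centre draw three *spokes*, each running to a corner and then along the forest to a root. The spokes in a face of $\Lambda$ divide it into sectors, one for each side of the face. A sector is bounded by that side and by parts of the two spokes at its ends, and it contains no root.

At least half of the faces have at most 12 sides. Let $E$ be the root in such a face, and consider the at most 36 spokes that start at its vertices. Let $Z_E$ consist of their non-root nodes. Let the guards be the other roots at which they end. These lie in adjacent faces, so there are at most 12. A path from $E$ that avoids $Z_E$ and the guards stays in the face of $E$ and in the sectors across its sides. Hence it reaches no other root. □

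## 3 Overview of the Small Witness Algorithm

A witness with few holes can be found by dynamic programming. To handle many holes, we charge a price for each node of a set. At a high enough price, little is gained by extending the witness into a given hole, and most of that hole can be recognized and deleted.

A high price also makes it attractive to drop parts of the witness, and this loss must be repaid. We repay it by growing into a few holes that remain attractive at the same price. The main work is to show that there is a price at which only a constant number of such holes remain, and that the algorithm can make use of them.

**Parameters.** We may assume that $1/\varepsilon$ is an integer and at least 20, and aim at the ratio $1+3\varepsilon$. The algorithm tries every $k\le n$. In the analysis, $k$ is the minimum cardinality of a witness. Put
$$s=\lfloor \varepsilon^2k/20\rfloor,\qquad r=\varepsilon s/6,\qquad \eta=\varepsilon^2/4 .$$
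If $s=0$, we enumerate all sets of $k$ nodes. Otherwise put
$$q_1=\lceil 2k/s\rceil,\qquad q_2=\lceil 2k/r\rceil,\qquad q=q_1+q_2,\qquad m=200q .$$
Then $100\le q=O(\varepsilon^{-3})$. From now on, *polynomial* means $L^{O(q^2)}$.

**Prices.** Let $p_0(v)=1/(2k)$ for all $v$. Obtain $p_{j+1}$ from $p_j$ by multiplying one entry by $1+\eta$, taking the nodes in cyclic order. Put $\pi_j=(1-\varepsilon)p_j$. Stop when every entry of $\pi_j$ exceeds $\sum u_{ij}+\sum|b(i)|$.

A *price* is any of the polynomially many vectors $p_j$ and $\pi_j$. The entries of a price differ by a factor of at most $1+\eta$. For a vector $\tau$, write $f_\tau(S)=f(S)+\tau(S)$. If $T\subseteq T'$ and $X\cap T'=\emptyset$, then
$$f_\tau(T'\cup X)-f_\tau(T')\le f_\tau(T\cup X)-f_\tau(T).\tag{1}$$
Equality holds if $X$ has no neighbour in $T'-T$. We call this last fact *locality*.

A set $X$ disjoint from $T$ is *firm over $T$* at price $\tau$ if $f_\tau(T\cup X)<f_\tau(T\cup X')$ for every proper subset $X'$ of $X$. Firmness persists when the price is lowered, and by locality it passes to the components of $X$.

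**Lemma 3** *Let $X$ be firm over $T$.*

*(a) If $T\subseteq T'$, then $X-T'$ is firm over $T'$.*

*(b) If $X_2$ is firm over $T\cup X$, then $X\cup X_2$ is firm over $T$.*

*(c) If $|X|<k$, then every component of $X$ is adjacent to $T$.*

**Proof:** Part (a) follows from (1). For (b), start from a proper subset of $X\cup X_2$. Add the rest of $X$ and then the rest of $X_2$. By (a), each nonempty addition lowers $f_\tau$. For (c), a component not adjacent to $T$ would have $f_\tau<0$, and so would be a witness with fewer than $k$ nodes. □

**Closures.** The algorithm keeps a *library* of node sets, each with at most $6s$ nodes. A *move* for $T$ is a nonempty set that is firm over $T$ and contained in a library set. One minimum cut computation per library set finds a move, if there is one.

Let $\mathrm{cl}_\tau(T,W)$ be obtained from $T$ by adding moves contained in $W$ for as long as possible. By Lemma 3(a), this is the smallest superset of $T$ that has no move inside $W$. It can only grow when $T$, $W$ or the library grows, or when the price falls. The *fill* of a set $D$ is
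$$\Phi_\tau(D)=\mathrm{cl}_\tau(\Gamma(D),D)\cap D .$$

**Lemma 4** *Let $T\subseteq W$ and $C=\mathrm{cl}_\tau(T,W)$.*

*(a) Every component of $C$ meets $T$.*

*(b) If $D\subseteq W-T$, then $C=\mathrm{cl}_\tau(C-D,D)$. In particular, if also $\Gamma(D)\subseteq C$, then $C\cap D=\Phi_\tau(D)$.*

*(c) If $Q$ is a component of $W-C$, $D\subseteq W$ and $\Gamma(D)\subseteq W-Q$, then $Q\cap\Phi_\tau(D)=\emptyset$.*

**Proof:** Part (a) follows from Lemma 3(c). For (b), the set $C'=\mathrm{cl}_\tau(C-D,D)$ lies between $T$ and $C$. If $X$ were the first move in the construction of $C$ not contained in $C'$, then $X-C'$ would be a move for $C'$ inside $D$. For (c), a move for $W-Q$ inside $W$ would be a move for $C$, by locality. So $W-Q$ has no such move, and it contains $\mathrm{cl}_\tau(\Gamma(D),D)$. □

A connected set $D$ is *tame* at price $\tau$ if $N-D$ is connected and there is a set $\Sigma\subseteq\Phi_\tau(D)$ such that

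- $\Sigma$ minimizes $f_{\tau/(1-\varepsilon)}(\Gamma(D)\cup\Sigma)$ over the subsets of $\Phi_\tau(D)$, and
- every component of $\Sigma$ and of $\Phi_\tau(D)-\Sigma$ has at most $s$ nodes.

Otherwise $D$ is *wild*. If $N-D$ is connected and every component of $\Phi_\tau(D)$ has at most $s$ nodes, then $D$ is tame. It follows that
$$\text{a set that is tame at }\pi_j\text{ is tame at }p_j.\tag{2}$$
Indeed, $\Phi_{p_j}(D)$ is firm over $\Gamma(D)$ at $p_j$, so by Lemma 3(a) it is contained in the minimizer $\Sigma$.

## 4 Searching for Sets with Few Holes

Let $I$ and $U$ be disjoint sets. For $X\subseteq U$ put $g(X)=f_\tau(I\cup X)-f_\tau(I)$. This function has the form
$$g(X)=u(X,U-X)-b'(X).\tag{3}$$
Form (3) is preserved by fixing further nodes and by adding a multiple of $\tau$. It is also preserved, with the arcs reversed, by passing to $X\mapsto g(U-X)-g(U)$.

Call $X\subseteq U$ *simple in $U$* if it is connected, it has at most $s$ nodes, and its neighbours in $U$ lie in at most $m$ holes of $X$.

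**Lemma 5** *Let $g$ have form (3). In polynomial time we can either find a set $X'$ with $|X'|\le s$ and $g(X')<0$, or conclude that $g(X)\ge0$ for all simple $X$.*

**Proof:** We treat the components of $U$ separately, so assume that $U$ is connected. We test $X=U$ directly. Let $X\ne U$ be simple with $g(X)<0$. Add to $X$ those of its holes that do not meet $U$. The resulting set $\hat X$ is connected, has between 1 and $m$ holes, and satisfies $\hat X\cap U=X$.

Guess a node outside $\hat X$. Draw the dual graph with straight edges so that the face of this node is unbounded. In the face of each $i\in U$, put a point of value $b'(i)$ that lies on no line through two vertices. The faces of $\hat X$ form a polygon with at most $m-1$ polygonal holes. It has a triangulation with at most $4n$ triangles, and the adjacency graph of the triangles becomes a tree when at most $m-1$ diagonals are cut. Guess these diagonals, and call their two orientations *marked*.

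A *patch* on a directed segment $xy$ is one of the following:

- the segment itself, if it is marked;
- the segment itself, if it is an edge of the drawing, in which case it is *charged*;
- a counterclockwise triangle $xzy$ on vertices of the drawing, together with patches on $xz$ and $zy$.

A *closed patch* is a patch on $xy$ together with a charged edge $yx$, in which each marked segment is used exactly once. A charged edge with face $i$ on its left and face $j$ on its right costs $u_{ij}$ if $i,j\in U$, and zero otherwise. A triangle costs minus the total value of the points in it. The *size* of a patch is the number of points in its triangles, counted with multiplicity.

Dynamic programming finds a cheapest closed patch with size at most $s$ and at most $4n$ triangles. A state records the segment, the marked segments used, the size and the number of triangles. The triangulation above is such a patch, of cost $g(X)$. So the optimal cost is negative.

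The triangles of the optimal patch may overlap. Their boundaries sum to the charged edges, because the marked segments cancel. Hence the number of triangles covering a generic point is a constant $\varphi_i\ge0$ on each face $i$. At least $\varphi_i-\varphi_j$ charged edges have $i$ on the left and $j$ on the right. The cost is therefore at least
$$\sum_{i,j\in U}u_{ij}\max(\varphi_i-\varphi_j,0)-\sum_{i\in U} b'(i)\varphi_i=\sum_{t\ge1}g(\{i\in U:\varphi_i\ge t\}).$$
One of these level sets has a negative value, and each has at most $s$ nodes. □

Call $Y\subseteq U$ *plain* if $|Y|\le2k$ and all but at most $m$ holes $D$ of $Y$ are tame at $\tau$, are disjoint from $I$, and satisfy $D\cap U=\Phi_\tau(D)$.

**Lemma 6** *In polynomial time we can compute a family $\mathrm{List}(\tau,I,U)$ of subsets of $U$ with the following property. For each plain $Y$ it contains a set $Y'$ with*
$$g(Y')\le g(Y),\qquad |\tau(Y')-\tau(Y)|\le2s\max_v\tau(v).$$
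*In particular, $|Y'|\le(1+\eta)(|Y|+2s)$.*

**Proof:** Write $g_\mu=g+\mu\tau$. We first define two kinds of chains and then use one of each.

*Chains.* Binary search on $\mu$ with Lemma 5 gives a nonempty set of at most $s$ nodes whose ratio $-g(X)/\tau(X)$ is at least that of every simple set. Polynomially many steps suffice, because the ratios have polynomial bit length. Replace this set by a nonempty subset of largest ratio, found by minimum cuts [9]. Fix that subset as included, and repeat.

From any $C_0\subseteq U$ we thus obtain an *ascending chain* $C_i=C_{i-1}\cup X_i$ that ends in $U$, with $|X_i|\le s$ and ratios $\mu_i$. It has two properties.

- **(A1)** Adding a set that is simple in $U-C_{i-1}$ to $C_{i-1}$ does not lower $g_{\mu_i}$.
- **(A2)** If $\mu\le\mu_i$ and $T\supseteq C_{i-1}$, then $g_\mu(T\cup X_i)\le g_\mu(T)$.

Property (A2) follows from (1), since no subset of $X_i$ has a larger ratio than $X_i$. Passing to complements gives a *descending chain* $U=U_0\supset U_1\supset\dots\supset\emptyset$, with its own numbers $\mu_i$.

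- **(D1)** Removing a set that is simple in $U_{i-1}$ from $U_{i-1}$ does not lower $g_{\mu_i}$.
- **(D2)** If $\mu\ge\mu_i$ and $T\subseteq U_{i-1}$, then $g_\mu(T\cap U_i)\le g_\mu(T)$.

The list consists of the members of the ascending chains in $U_l$ that start from $Z\cap U_l$, for all $l$ and all unions $Z$ of at most $2m$ chords.

We use the following observation twice. Suppose that two sets $T$ satisfy $g_\mu(T)\le g_\mu(Y)$, and that $\tau(Y)$ lies between their $\tau$-values. Then one of them has $g(T)\le g(Y)$, because $g(T)-g(Y)\le\mu(\tau(Y)-\tau(T))$.

*Removing the tame holes.* Let $\Phi$ and $\Sigma$ be the unions of the fills and of the minimizers of the non-exceptional holes of $Y$. Put $F=Y\cup\Phi$. Let $j$ be the first index with $\tau(F\cap U_j)\le\tau(Y)$. If $j=0$, then $F=Y$, and we put $Y_1=Y$ and $l=0$. Otherwise let $\mu=\mu_i$ be the largest of $\mu_1,\dots,\mu_j$, and put $U'=U_{i-1}$. We claim that
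$$g_\mu(F\cap U')\le g_\mu(Y).\tag{4}$$

Let $X$ be a component of $(\Phi-\Sigma)\cap U'$, lying in the hole $D$. Each component of $\Sigma\cap D$ is adjacent to $N-D$, since otherwise it would be a witness with at most $s$ nodes. So the neighbours of $X$ in $U'$ lie in the connected set $(N-D)\cup\Sigma$, and $X$ is simple. Put $\mu_0=\varepsilon/(1-\varepsilon)$, so that $g_{\mu_0}$ corresponds to the vector $\tau/(1-\varepsilon)$.

If $\mu\le\mu_0$, then (D2) and the choice of $\Sigma$ give
$$g_\mu((Y\cup\Sigma)\cap U')\le g_\mu(Y\cup\Sigma)\le g_\mu(Y).$$
By locality and (D1), adding the components $X$ does not raise $g_\mu$. This proves (4).

If $\mu>\mu_0$, then (1) and the choice of $\Sigma$ give
$$g_\mu(U')-g_\mu(U'-X)\ge g_\mu(Y\cup\Sigma\cup X)-g_\mu(Y\cup\Sigma)>0 .$$
This contradicts (D1), so there is no such $X$. The components of $\Sigma\cap U'$ then have all their neighbours in $U'$ inside $Y$, and they are simple. Adding them to $Y\cap U'$ proves (4) as before.

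By (4) and (D2), both $F\cap U_{j-1}$ and $F\cap U_j$ have $g_\mu$-value at most $g_\mu(Y)$. So one of them, $Y_1=F\cap U_l$, has $g(Y_1)\le g(Y)$ and $|\tau(Y_1)-\tau(Y)|\le s\max\tau$.

*Growing the set.* The set $U_l-Y_1$ lies in the at most $m$ exceptional holes of $Y$. By Lemma 1(b), some union $Z$ of at most $2m$ chords avoids these holes and cuts $Y_1$ into components of at most $s$ nodes. Consider the ascending chain in $U_l$ from $C_0=Z\cap U_l\subseteq Y_1$.

Let $j$ be the first index with $\tau(C_j)\ge\tau(Y_1)$. If $j=0$, then $C_0=Y_1$. Otherwise let $\mu=\mu_i$ be the smallest of $\mu_1,\dots,\mu_j$. The components of $Y_1-C_{i-1}$ are simple in $U_l-C_{i-1}$. So (A1), locality and (A2) give
$$g_\mu(C_{i-1})\le g_\mu(Y_1\cup C_{i-1})\le g_\mu(Y_1).$$
By (A2) the same bound holds for $C_{j-1}$ and $C_j$. One of these two sets is the required $Y'$. □

## 5 The Small Witness Algorithm

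A *setting* is a triple $(\tau,W,P)$ consisting of a price and sets $P\subseteq W\subseteq N$. Its *closures* are the sets
$$\mathrm{cl}_\tau\big(P\cup(Z\cap W),\,W\big),$$
where $Z$ is a union of at most $50q$ chords. Its *cells* are the components of $W-C$, over all its closures $C$. The algorithm uses two kinds of settings.

1. The *basic* settings have $P=\emptyset$, and $N-W$ is a union of at most six chords.
2. The *pinned* settings have $W=N$, and $P$ is a union of at most $q_1$ taps, possibly none.

Here a *tap* is a set $\Gamma(B)\cap C$, where $C$ is a closure of a basic setting, $Z$ is a union of at most three chords, and $B$ is a component of $N-(C\cup Z)$.

Let $C$ be a closure of a setting and let $v$ be a node. Let $U(C,v)$ be $W-C$ with all those cells of the setting removed that are disjoint from $C\cup\{v\}$. The library is *saturated* if no $\mathrm{List}(\tau,C,U(C,v))$ contains a set $X$ with $|X|\le6s$ and $f_\tau(C\cup X)<f_\tau(C)$.

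Put $\gamma=s/(8k)$ and $\beta=(4k/s)\log_2(4n)$. Figures 1 and 2 give the algorithm for one value of $k$. We return the smallest witness recorded over all $k$.

```
Algorithm Small-Witness;
begin
  record a set minimizing f;  library := empty;
  while the library is not saturated do
    add a violating set X to it, and recompute
    all closures, taps and settings;
  for each pinned setting (τ, N, P), ⌈2L·2^β⌉ times do
  begin
    U := Sieve(τ, P);
    for each Y in List(τ, P, U) and each price do
      starting from P ∪ Y, add moves at that price one at a time
      while possible, and record every set reached, including P ∪ Y;
  end;
end;
```
Figure 1: The small witness algorithm

```
Procedure Sieve(τ, P);
begin
  U := N − P;  y(v) := 1 for all v in U;
  while some cell Q of (τ, N, P) has 0 < y(Q ∩ U) ≤ γ·y(U),
        and fewer than 8n + β steps have been made, do
    with probability 1/2 set U := U − Q,
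    and otherwise double y on Q ∩ U;
  return U;
end;
```
Figure 2: The procedure *Sieve*

## 6 Correctness of the Algorithm and Time Bounds

The proof has five intermediate results.

1. The algorithm runs in polynomial time (Lemma 7).
2. With a saturated library, the cells reveal the tame holes of a set from which no small part can profitably be removed (Lemma 8).
3. If such a set has few wild holes, the algorithm finds a substitute for it (Lemma 9).
4. Raising the price one node at a time turns a minimum witness into a set with few wild holes (Lemma 10).
5. Each hole protected during the last of these steps can repay part of the loss (Lemma 11).

**Lemma 7** *The algorithm runs in time $L^{O(q^2)}$.*

**Proof:** There are $L^{O(q)}$ basic closures and taps, and $L^{O(q^2)}$ pinned closures. Each addition to the library enlarges some closure. The basic closures grow at most $L^{O(q)}$ times in total. While they stay fixed, so do the taps, and the pinned closures grow at most $L^{O(q^2)}$ times. Finally, $2^\beta=L^{O(q)}$. □

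From now on the library is the final, saturated one.

**Lemma 8** *Let $(\tau,W,P)$ be a basic or pinned setting, and let $P\subseteq K\subseteq W$ with $|K|\le2k$. Let $Z_0$ be a union of at most $40q$ chords, and let $R$ be a union of components of $K-(P\cup Z_0)$. Suppose that:*

*(i) $f_\tau(K-X)>f_\tau(K)$ for every nonempty connected $X\subseteq R$ with $|X|\le s$;*

*(ii) at most $40q$ holes $D$ of $K$ with $\Gamma(D)\subseteq R$ are wild at $\tau$;*

*(iii) at most $q$ components of $K$ avoid $P$, and $P$ meets at most $q$ holes of $K-P$.*

*Call a hole $D$ of $K$ regular if it is tame at $\tau$, $\Gamma(D)\subseteq R$ and $D\subseteq W-Z_0$. Then:*

*(a) for every closure $C$, each component of $K-C$ contained in $R$ has more than $s$ nodes;*

*(b) for every regular $D$, each component of $D-\Phi_\tau(D)$ is a cell.*

**Proof:** Call a regular hole *hidden* if (b) fails for it. We first show that (a) has no counterexample $J$ that is adjacent to at most 13 hidden holes. Suppose otherwise. Choose such a pair $(J,C)$ with $|J|$ minimum. Let $v\in J$ and $U=U(C,v)$.

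We claim that $J\subseteq U$. Suppose that a removed cell $Q$, belonging to a closure $C'$, meets $J$. Let $J'$ be a component of $J\cap Q$. Its neighbours in $K$ lie in $J-Q$ or in $C$. They are therefore outside $Q$, and hence in $C'$. So $J'$ is a component of $K-C'$. Since $v\notin J'$, this contradicts the choice of $J$.

Next we claim that $J$ is plain for $I=C$. We count its exceptional holes.

- By Lemma 4(a) and (iii), at most $51q$ holes of $J$ meet $C$.
- Any other hole of $J$ that meets $K$ contains a whole component of $K$ that avoids $P$. There are at most $q$ such holes.
- The remaining holes of $J$ are holes $D$ of $K$ with $\Gamma(D)\subseteq J$. At most $40q$ of them are wild, at most $40q$ meet $Z_0$, at most 6 meet $N-W$, and at most 13 are hidden.

The total is less than $m$. In every other hole $D$, the components of $D-\Phi_\tau(D)$ are cells, and they have been removed. By Lemma 4(c), no removed cell meets $\Phi_\tau(D)$. Thus $D\cap U=\Phi_\tau(D)$, and $J$ is plain.

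All neighbours of $J$ in $K$ lie in $C$. By (1) and (i),
$$f_\tau(C\cup J)-f_\tau(C)\le f_\tau(K)-f_\tau(K-J)<0 .$$
Lemma 6 now gives a listed set of at most $6s$ nodes that violates saturation. This is the required contradiction.

Now suppose that some hole is hidden. If more than 13 are hidden, use Lemma 2 to choose a hidden hole $D$ with a shield $Z_D$ among the hidden holes. Otherwise choose any hidden $D$ and put $Z_D=\emptyset$. By Lemma 1(b), some union $Z_1$ of at most $3q+2$ chords avoids $D$ and cuts $K$ into components of at most $s$ nodes. Let $C$ be the closure given by $Z_0\cup Z_D\cup Z_1$.

A component of $K-C$ that meets $\Gamma(D)$ would lie in $R$, have at most $s$ nodes, and be adjacent to at most 13 hidden holes. So $\Gamma(D)\subseteq C$. Lemma 4(b) gives $C\cap D=\Phi_\tau(D)$, and so $D$ is not hidden. This proves (b), and (a) follows from the first part. □

**Lemma 9** *Let $(\tau,N,P)$ be a pinned setting, and let $K$ satisfy the hypotheses of Lemma 8 with $Z_0=\emptyset$ and $R=K-P$. With probability at least $1-2^{-L}$, the algorithm starts adding moves from a set $K^\circ\supseteq P$ with*
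$$f_\tau(K^\circ)\le f_\tau(K),\qquad |\tau(K^\circ)-\tau(K)|\le2s\max_v\tau(v).$$

**Proof:** Call a cell *bad* if it meets $K$. By Lemma 8(a), a bad cell contains more than $s$ nodes of $K-P$. Consider a modified Sieve that has no step limit and always doubles on bad cells.

Let $i$ count its steps on bad cells. Such a step multiplies $y(U)$ by at most $1+\gamma$, and every other step preserves the expectation of $y(U)$. So $y(U)/(1+\gamma)^i$ is a nonnegative supermartingale. With probability at least $3/4$ it never exceeds $4n$. Some node of $K-P$ has been doubled at least $is/(2k)$ times, so in that event
$$2^{is/(2k)}\le4n(1+\gamma)^i\le4n\,2^{is/(4k)} .$$
Hence $i\le\beta$. The expected number of other steps is at most $2n$, so with probability at least $3/4$ there are at most $8n$ of them.

Both bounds hold with probability at least $1/2$. The real Sieve follows each such run with at least $2^{-\beta}$ times its probability. So with probability at least $1-2^{-L}$, some call ends with no eligible cell and with $K-P\subseteq U$.

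In that call, each cell that still meets $U$ has $y(Q\cap U)>\gamma y(U)$. By Lemma 8(b) and Lemma 4(c), all but $1/\gamma\le4q$ regular holes $D$ satisfy $D\cap U=\Phi_\tau(D)$. At most $41q$ holes of $K-P$ are not regular holes of $K$. So $K-P$ is plain for $I=P$, and Lemma 6 applies. □

Let $S^*$ be a witness with $k$ nodes whose value $f^*=f(S^*)$ is as small as possible. It is connected, and
$$f(S)\ge f^*\quad\text{whenever }|S|\le k.\tag{5}$$

A *stage* at index $j$ consists of a nonempty set $K\subseteq S^*$, a family $\mathcal E$ of at most $q$ holes of $K$ with connected complements, and a union $Z$ of at most $36q$ chords. The nodes of the sets $\Gamma(E)$, $E\in\mathcal E$, are its *anchors*. We require three properties.

- **(S1)** $f_{p_j}(K)\le f_{p_j}(S^*)$.
- **(S2)** The non-anchor nodes of $K$ are firm over the anchors at $p_j$.
- **(S3)** All but at most $14q+2$ of the holes $D$ of $K$ that are wild at $\pi_j$ are *clear*. This means that $D\cap Z=\emptyset$, and that no component of $K-Z$ contains both an anchor and a node of $\Gamma(D)$.

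The triple $(S^*,\emptyset,\emptyset)$ is a stage at index 0, because $f_{p_0}(S^*)=f^*+\tfrac12<0$ and no proper subset of $S^*$ is a witness. In any stage, a component of $K$ without an anchor is a witness by (S2), and so equals $S^*$. Hence $K$ has at most $q$ components, by (H2).

Call a stage *crowded* if $K$ has at least $35q$ holes that are wild at $\pi_j$. At the last index all fills are empty, so by (H1) no stage at that index is crowded.

**Lemma 10** *Let $(K,\mathcal E,Z)$ be a crowded stage at index $j$, and let $v$ be the node whose price rises next. There is a stage $(K',\mathcal E',Z')$ at index $j+1$ with $K'\subseteq K$ such that:*

*(a) $\mathcal E'$ consists of $q$ clear holes of $K$ that are wild at $\pi_j$ and are not in $\mathcal E$, each having a shield among the wild holes of $K$;*

*(b) every component of $K-K'$ contains $v$ or an anchor of the old stage.*

**Proof:** By Lemma 2, at least $17.5q$ wild holes have a shield. Of these, at most $14q+2$ are not clear, at most $q$ have a disconnected complement, and at most $q$ belong to $\mathcal E$. Choose $q$ of the others as $\mathcal E'$, and let $Z'$ be the union of the chords of their shields. Among the subsets of $K$ that contain the new anchors, let $K'$ be an inclusion-minimal minimizer of $f_{p_{j+1}}$.

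Property (S2) holds by this choice. Since $K\subseteq S^*$, we have $f_{p_{j+1}}(K')\le f_{p_{j+1}}(K)\le f_{p_{j+1}}(S^*)$, which is (S1).

Suppose that a component of $K-K'$ contains neither $v$ nor an old anchor. By locality and the old (S2), adding it to $K'$ lowers $f_{p_{j+1}}$, which is impossible. This proves (b).

By (b), every hole of $K'$ that is not a hole of $K$ contains $v$ or a member of $\mathcal E$. So there are at most $q+1$ such holes. The price change affects the tameness of at most one hole, the one containing $v$. Every other wild hole of $K'$ was a wild hole of $K$. By the definition of a shield, it is clear in the new stage unless it belongs to $\mathcal E'$ or is a guard. There are at most $13q$ holes of these two kinds, which proves (S3). □

**Lemma 11** *In Lemma 10, write $p=p_j$ and $\pi=\pi_j$, and let $E\in\mathcal E'$. There is a set $F_E\subseteq E$, firm over $K$ at $p$, for which one of the following holds.*

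*Type 1. We have $|F_E|\le2r$, and at most three components of $E-F_E$ are wild at $p$. Moreover, there are a connected set $B\subseteq E-F_E$ and a tap $P_E\subseteq\Gamma(B)\cap(\Gamma(E)\cup F_E)$ such that $\mathrm{cl}_\pi(P_E,N)$ contains more than $s$ nodes of $E$.*

*Type 2. We have $r<|F_E|\le13s$, and at most three components of $E-F_E$ are wild at $\pi$.*

**Proof:** We first show that a basic closure surrounds $E$. Let $N-W\subseteq E$ be a union of at most six chords. Let $Z_0$ consist of $Z$, the chords of the shield of $E$, and at most $3q+2$ chords that avoid $E$ and cut $K$ into components of at most $s$ nodes. Then $Z_0\cap E=\emptyset$.

Let $R$ be the union of the components of $K-Z_0$ that meet $\Gamma(E)$. It contains no anchor of the old stage, because $E$ is clear. By the shield and (2), it is adjacent to at most 13 holes that are wild at $p$. So Lemma 8(a) applies to the setting $(p,W,\emptyset)$. It shows that the closure $C$ given by $Z_0$ contains $R$, and hence
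$$\Gamma(E)\subseteq C.\tag{6}$$

For $X\subseteq E$ put $\psi_\tau(X)=\mathrm{cl}_\tau(K,X)\cap X$. We now choose a set $E_0\subseteq E$ and two unions $Z_1,Z_2$ of at most three chords each.

If $|\psi_p(E)|\le r$, put $E_0=E$ and $Z_1=Z_2=\emptyset$.

Otherwise take the tree decomposition of $E$ given by Lemma 1(a) with $H=N-E$. For a tree node $t$, let $E_t$ be the set of nodes that occur only in bags of its subtree. Choose a deepest $t$ with $|\psi_p(E_t)|>r$. Put $E_0=E_t$, let $Z_1$ be the bag of $t$, and let $Z_2$ be the bag of its parent, or $\emptyset$ if $t$ is the root.

In both cases put $F=\psi_p(E_0-Z_1)$. Then $|F|\le2r$, because $t$ has at most two children and their sets are not adjacent.

Apply (6) with $N-W=Z_1\cup Z_2$. By Lemma 4(b) and locality, $C\cap E_0=F$. So each component $B$ of $E_0-F$ is a component of $N-(C\cup Z_2)$. Therefore $P_B=\Gamma(B)\cap(K\cup F)$ is a tap. By locality,
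$$\psi_\pi(E_0)\cap B=\mathrm{cl}_\pi(P_B,B)\cap B .$$

Each set $F_E$ chosen below is firm over $K$ by Lemma 3(b). By Lemma 3(c) and (H1), the components of $E-F_E$ then have connected complements.

*Case 1: some $B$ has $|\psi_\pi(E_0)\cap B|>s$.* Take $F_E=F$ and $P_E=P_B$. At most three components of $E-F$ meet $Z_1$. Since $E$ is connected, the others lie in $E_0-Z_1$, and so they have empty fill at $p$. Thus $E$ has type 1.

*Case 2: there is no such $B$, and $|\psi_p(E)|>r$.* Take $F_E=\psi_p(E_0)$. Apart from $F$, this set meets only those $B$ that meet $Z_1-Z_2$. There are at most 12 of them, because a tree path minus three tree paths has at most four pieces. So $r<|F_E|\le2r+12s\le13s$.

At most three components of $E-F_E$ meet $Z_2$. Each other component lies in some $B$, and its fill at $\pi$ is contained in $\psi_\pi(E_0)\cap B$. It is therefore tame at $\pi$, and $E$ has type 2.

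*Case 3: there is no such $B$, and $|\psi_p(E)|\le r$.* Let $\Sigma$ be an inclusion-minimal minimizer of $f_p(K\cup\Sigma)$ over the subsets of $\Phi_\pi(E)$. It contains $F$. Each set $\Sigma\cap B$ is firm over $K\cup F$ and has at most $s$ nodes.

The components of $\Phi_\pi(E)-\Sigma$ have at most $s$ nodes, and $E$ is wild. Hence $|\Sigma|>s$. Obtain $F_E$ by adding sets $\Sigma\cap B$ to $F$ until the size exceeds $r$. As in Case 2, every component of $E-F_E$ is tame at $\pi$. So $E$ has type 2. □

**Proof of Theorem 1:** Lemma 7 gives the time bound, and the first recorded set is a witness. It remains to show that a witness with at most $(1+3\varepsilon)k$ nodes is recorded with probability at least $1-2^{-L}$. In each case below we invoke Lemma 9 once.

Suppose that the stage at index 0 is not crowded. Lemma 9 applies with $K=S^*$, $P=\emptyset$ and $\tau=\pi_0$. It gives a set with $f_{\pi_0}(K^\circ)<0$ and $|K^\circ|\le(1+\eta)(k+2s)$, as required.

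Otherwise apply Lemma 10 repeatedly, until a crowded stage $(K,\mathcal E,Z)$ at index $j$ is followed by a stage $(K',\mathcal E',Z')$ that is not crowded. Put $p=p_j$, $\pi=\pi_j$ and $\theta=\min_i p(i)$. Then $K'$ has at most $35q$ holes that are wild at $\pi$. By (S1),
$$f_p(K')\le f_{p_{j+1}}(S^*)\le f^*+(1+\eta)\theta k.\tag{7}$$
Since $q=q_1+q_2$, one of the following choices is possible.

- **Choice 1.** Select $q_1$ holes of type 1 from $\mathcal E'$. Let $F$ and $P$ be the unions of their sets $F_E$ and $P_E$, and put $\tau=p$. Then $|K'\cup F|\le k+2rq_1\le(1+\varepsilon)k$.
- **Choice 2.** There are $q_2$ holes of type 2. Add their sets $F_E$ to $F$ one at a time until $|K'\cup F|\ge(1+\varepsilon)k$. Put $P=\emptyset$ and $\tau=\pi$. Then $|K'\cup F|\le(1+\varepsilon)k+13s$.

Put $K_1=K'\cup F$. By locality, $f_p(K_1)\le f_p(K')$. Starting from $K_1$, repeatedly remove a nonempty connected set of at most $s$ nodes that avoids $P$ and whose removal does not raise $f_\tau$. Let $K_2$ be the final set.

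We check the hypotheses of Lemma 9 for $K_2$. Hypothesis (i) holds by construction.

For (iii), a component of $K_2$ that avoids $P$ has more than $s$ nodes. Otherwise it would not be a witness, and could be removed. Also, each tap $P_E$ together with its set $B$ is connected and avoids $K_2-P$.

For (ii), put $K_0=K\cup F$. By (S2) and Lemma 3(b), removing from $K_0$ a nonempty set that contains no old anchor raises $f_\tau$. So by locality, each set removed from a current set $T$ contains an old anchor or is adjacent to $K_0-T$. Together with Lemma 10(b), this shows that every component of $K_0-K_2$ contains $v$ or an old anchor.

Thus all but $q+1$ holes of $K_2$ are holes of $K_0$. Among these, at most $3q$ that lie inside the selected holes are wild at $\tau$. Those outside the selected holes are also holes of $K'$, so by (2) at most $35q$ of them are wild at $\tau$. The total is at most $40q$, which proves (ii). Let $K^\circ$ be the set given by Lemma 9 for $K_2$.

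*Choice 1.* We have $|K^\circ|\le(1+2\varepsilon)k$ and $f_\pi(K^\circ)\le f_p(K^\circ)\le f_p(K')$. The algorithm adds moves at price $\pi$ to $K^\circ$. Each move lowers $f_\pi$ and has at most $6s$ nodes. The moves continue beyond size $2k$, because $\mathrm{cl}_\pi(P,N)$ has more than $q_1s\ge2k$ nodes.

Let $S$ be the first recorded set of this sequence with at least $(1+2\varepsilon)k$ nodes. Then $|S|\le(1+3\varepsilon)k$. By (7),
$$f(S)\le f^*+(1+\eta)\theta k-(1-\varepsilon)(1+2\varepsilon)\theta k\le f^*<0 .$$

*Choice 2.* By (7),
$$f_\pi(K_1)=f_p(K_1)-\varepsilon p(K_1)\le f^*+\theta k\,(1+\eta-\varepsilon-\varepsilon^2).$$
Hence every set $S$ with $f_\pi(S)\le f_\pi(K_1)$ and $\pi(S)\ge(1-\varepsilon)\theta(k-5s)$ satisfies
$$f(S)\le f^*+\theta\,(\eta k-\varepsilon^2k+5s)<f^*.\tag{8}$$

If the removals ever produced a set with at most $k$ nodes, the first such set would have more than $k-s$ nodes. It would satisfy (8), contrary to (5). Therefore $|K_2|>k$.

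It follows that $\pi(K^\circ)\ge(1-\varepsilon)\theta\,(k-2(1+\eta)s)$. So $K^\circ$ satisfies (8) and is a witness. It has at most $(1+\eta)((1+\varepsilon)k+15s)\le(1+3\varepsilon)k$ nodes. Rescaling $\varepsilon$ completes the proof. □

**Theorem 2** *On planar directed graphs with integer data, each of the following problems has a randomized polynomial-time approximation scheme whose output satisfies the stated constraints exactly, whenever they can be satisfied.*

*(a) Find a witness of minimum weight that avoids a given set of nodes, where the node weights are positive integers written in unary.*

*(b) Given nodes $x\neq z$ and a budget $c\ge0$, find a smallest set $S$ with $x\in S$, $z\notin S$ and $u(S,N-S)\le c$.*

**Proof:** For (a), give each forbidden node a demand larger than the total positive supply. Join each node of weight $w$ to $w-1$ new leaves of supply zero, by outgoing arcs whose capacity exceeds the total positive supply. A witness that contains the node must then contain its leaves.

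For (b), put $b(x)=c+1$, $b(z)=-c-1$, and $b=0$ elsewhere. The witnesses are exactly the admissible sets.

Both constructions preserve planarity, so Theorem 1 applies. □

## 7 Conclusion

We have shown that in planar networks, for every fixed $\varepsilon>0$, a witness within a factor $1+\varepsilon$ of the minimum size can be found in randomized polynomial time, with no error in the capacities. The algorithm of [1] can then reduce it to an inclusion-minimal witness with the same size guarantee.

The contribution is theoretical, since the exponent of the running time is far too large for practical use. We have not determined whether that exponent can be made independent of $\varepsilon$, or whether the procedure *Sieve* can be derandomized. Planarity enters only through Section 2 and Lemma 5. Extending those tools to graphs that exclude a fixed minor is a natural next step.
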